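# A short proof that delocalization is a resource for Hamiltonian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian can be reconstructed by a least-squares fit to one evolving state. Rattacaso, Passarelli and Lucignano bounded the error of this fit through an information matrix, related that matrix to the inverse participation ratio of the initial state, and concluded that delocalized states are optimal. We give a short, coordinate-free proof of their result. Explicit remainders replace their approximations, and a trace inequality replaces their qualitative argument for optimality. For Pauli interactions in dimension $d$, fully delocalized states minimize the long-time error bound up to a factor $d/(d-1)$. Solvable examples show that these qualifications cannot be dropped.

## 1 Introduction

Characterizing a quantum device means inferring its couplings from measurements. The data may come from a stationary state [1–3], from short evolutions [4] or from a single long one [5]. In these approaches the couplings solve a linear problem, whose conditioning depends on the states that are prepared.

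Rattacaso, Passarelli and Lucignano [6] studied this dependence when one trajectory is observed by tomography. Their main result has three parts. The relative error is bounded in terms of the total quantum covariance matrix (TQCM), in their Eq. (6). The long-time eigenvalues of the TQCM are related to the inverse participation ratio (IPR), in their Eq. (10). The states of minimum IPR are then identified as optimal, in their Eq. (11). We know of no other derivation.

In this paper we prove all three parts. The original derivation of the error bound differentiates the estimator in an operator basis, replaces differences by derivatives, estimates nested commutators and propagates the errors one coupling at a time. We work along an eigenvector of the TQCM. The systematic error is then one application of the Cauchy–Schwarz inequality, and the statistical error is one summation by parts. These two steps already give the componentwise estimate of Ref. [6]. A third closes a gap in its passage from components to norms. Optimality follows because the TQCM has a bounded trace, which delocalized states spread almost evenly over its eigenvalues.

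The statements of Ref. [6] are approximate, and we prove them with the approximations made explicit. As there, noise is propagated to first order and initial states are compared through the error bound. We keep a boundary term that is discarded there, bound the remainder in the eigenvalue formula, and prove optimality up to an explicit factor. Section 5 shows that the statements are false without the restriction to first order, or without any of these three corrections.

The tools are known. Moving a derivative off noisy data is the principle of weak-form system identification [7,8]. We use a standard inequality for matrix square roots [9,10], whose short proof we include. The time average in Section 4 is the calculation of Reimann and Short [11,12], which also underlies Ref. [6]. Proving optimality from a trace bound goes back to Kiefer's work on experimental design [13], and the same trace bound is noted for single eigenstates in Ref. [14].

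## 2 Learning algorithm

Consider $N_q$ qubits, with $d=2^{N_q}$, and a Hamiltonian $H=\sum_{i=1}^l h_iL_i\neq0$. The $L_i$ are traceless Hermitian operators with a common norm $\|L\|_{\rm op}$. We rescale them so that $\|L\|_{\rm op}=1$, which leaves relative errors unchanged. To $a\in\mathbb R^l$ we associate $A=\sum_i a_iL_i$, so that $\|A\|_{\rm op}\le\sqrt l\,\|a\|$.

Hermitian matrices form a real Euclidean space with product $(X,Y)=\operatorname{Tr}(XY)$ and norm $\|X\|$. On this space the map $\mathcal C_AX=-i[A,X]$ is antisymmetric and has norm at most $2\|A\|_{\rm op}$. For a density matrix $\rho$,

$$
\|\mathcal C_A\rho\|^2=2\operatorname{Tr}(\rho^2A^2)-2\operatorname{Tr}(\rho A\rho A)\le2\|A\|_{\rm op}^2 . \tag{1}
$$

We write $\tau$ for the time step and $N$ for the number of steps, called $\delta t$ and $N_T$ in Ref. [6]. The states are $\rho_n=\mathcal U^n\rho_0$, where $\mathcal U=e^{\tau\mathcal C_H}$ is orthogonal. All sums over $n$ run from $0$ to $N-1$, so the last step ends at $\rho_N$. The least-squares fit of the discretized equation of motion is $h^{\rm(opt)}=V^{-1}B$, where

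$$
V_{ij}=\sum_n(\mathcal C_{L_i}\rho_n,\mathcal C_{L_j}\rho_n),\qquad
B_j=\frac1\tau\sum_n(\mathcal C_{L_j}\rho_n,\rho_{n+1}-\rho_n). \tag{2}
$$

The matrix $V$ is the TQCM. When it is invertible, the quality of the initial state is measured by

$$
K=\sqrt{l\operatorname{Tr}W^{-2}},\qquad W=V/N. \tag{3}
$$

Eq. (1) gives $\operatorname{Tr}W\le2l$. Applying Cauchy–Schwarz twice to the eigenvalues of $W$, we find for every state

$$
\frac l2\le\frac{l^2}{\operatorname{Tr}W}\le\operatorname{Tr}W^{-1}\le K. \tag{4}
$$

## 3 Uncertainty bound

We use the noise model of Ref. [6]. Tomography with $N_M$ repetitions returns $\rho_n+\eta_n$. The components of the Hermitian matrices $\eta_0,\dots,\eta_N$ in the normalized Pauli basis are centered and uncorrelated, with variance at most $\sigma^2=1/(dN_M)$. In terms of the shot count $N_S=3^{N_q}NN_M$ of Ref. [6], the statistical scale is

$$
s=\frac{\sigma}{\sqrt N}=\frac{(3/2)^{N_q/2}}{\sqrt{N_S}} .
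$$

Let $\delta B$ be the change of $B$ to first order in the noise. The relative uncertainty of the couplings is

$$
\varepsilon=\frac{\big(\mathbb E\,\|V^{-1}(B+\delta B)-h\|^2\big)^{1/2}}{\|h\|}. \tag{5}
$$

Appendix A proves the following bound. *For every initial state, pure or mixed, and all $N$ and $\tau$ for which $V$ is invertible,*

$$
\varepsilon\le K\left[\left(6+\frac{6}{\|h\|\tau\sqrt N}\right)s+3\|H\|_{\rm op}\tau\right]. \tag{6}
$$

The term containing $1/\tau$ comes from the ends of the observation window. In Ref. [6] the ends are dropped from the variance as an $o(N_T)$ correction. Eq. (6) says when this is harmless: *as soon as $\|h\|\tau\sqrt N\ge3/5$,*

$$
\varepsilon\le\sqrt{l\operatorname{Tr}W^{-2}}\left(16\,\frac{(3/2)^{N_q/2}}{\sqrt{N_S}}+4\|H\|_{\rm op}\tau\right). \tag{7}
$$

This is the bound of Ref. [6], with its constants. For the cross-resonance gate studied there, $\|h\|\approx11.07$ and $\tau=0.01$, so the condition holds from the thirtieth of about three hundred steps. Eq. (5) follows Ref. [6] in holding $V$ fixed. The appendix shows that the same bounds hold when the first-order noise in $V$ is included.

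## 4 Information and delocalization

The initial state enters Eq. (6) only through $K$, which we now estimate at long times. Let $H=\sum_\alpha E_\alpha|\alpha\rangle\langle\alpha|$, and take a pure initial state $\sum_\alpha c_\alpha|\alpha\rangle$. Its populations, dephased state and IPR are

$$
p_\alpha=|c_\alpha|^2,\qquad\bar\rho=\sum_\alpha p_\alpha|\alpha\rangle\langle\alpha|,\qquad{\rm IPR}=\sum_\alpha p_\alpha^2 .
$$

As in Ref. [6], we assume that $H$ is non-degenerate and non-resonant: the gaps $E_\alpha-E_\beta$ with $\alpha\ne\beta$ are nonzero and distinct. In place of the limit $\tau\to0$, we only require $\|H\|_{\rm op}\tau\le1$. We set $T=N\tau$.

Let $a$ be a unit vector. By Eq. (1), $a\cdot Wa$ is the average over $n$ of $2(\langle A^2\rangle_n-\langle A\rangle_n^2)$, where, for any observable $X$,

$$
\langle X\rangle_n=\operatorname{Tr}(\rho_nX)=\operatorname{Tr}(\bar\rho X)+\sum_{\alpha\ne\beta}c_\alpha^*c_\beta X_{\alpha\beta}\,e^{i(E_\alpha-E_\beta)n\tau}.
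$$

Any two frequencies in this expansion, including zero, differ by some $\nu$ with $0<|\nu|\tau\le4$. The average of $e^{i\nu n\tau}$ therefore has modulus at most $1/(N|\sin(\nu\tau/2)|)=O(1/T)$. The exponentials are orthonormal up to this error, and Parseval's identity gives

$$
a\cdot Wa=2\left[\operatorname{Tr}(\bar\rho A^2)-\operatorname{Tr}^2(\bar\rho A)-F\right]+O(1/T),\qquad
F=\sum_{\alpha\ne\beta}p_\alpha p_\beta|A_{\alpha\beta}|^2, \tag{8}
$$

uniformly in $a$ and $\tau$. Moreover,

$$
0\le F\le\operatorname{Tr}(\bar\rho A\bar\rho A)\le\operatorname{Tr}(\bar\rho^2A^2)\le{\rm IPR}\,\|A\|_{\rm op}^2, \tag{9}
$$

where the third inequality holds because the left side of Eq. (1) is nonnegative. Hence *an eigenvalue $\omega$ of the TQCM, with unit eigenvector $a$, satisfies*

$$
\omega=2N\left[\operatorname{Tr}(\bar\rho A^2)-\operatorname{Tr}^2(\bar\rho A)-\operatorname{Tr}(\bar\rho^2A^2)+R+O(1/T)\right],\qquad0\le R\le{\rm IPR}\,\|A\|_{\rm op}^2 . \tag{10}
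$$

This is Eq. (10) of Ref. [6], with its remainder.

It remains to compare initial states. Put $\kappa=\sqrt{d\,{\rm IPR}-1}$. Since $\kappa^2=d\sum_\alpha(p_\alpha-1/d)^2$, we have $\sum_\alpha|p_\alpha-1/d|\le\kappa$. The operator $A$ is traceless and $p-p^2$ is 1-Lipschitz on $[0,1]$, so

$$
|\operatorname{Tr}(\bar\rho A)|\le\kappa\|A\|_{\rm op},\qquad
\operatorname{Tr}[(\bar\rho-\bar\rho^2)A^2]\ge\Big(1-\frac1d\Big)\frac{\operatorname{Tr}A^2}{d}-\kappa\|A\|_{\rm op}^2 .
$$

Let $g$ be the smallest eigenvalue of the matrix $\operatorname{Tr}(L_iL_j)/d$. By Eqs. (8) and (9), all eigenvalues of $\lim_{T\to\infty}W$ are at least $2[(1-1/d)g-l(\kappa+\kappa^2)]$. Therefore, *whenever the denominator is positive,*

$$
\lim_{T\to\infty}K\le\frac{l/2}{(1-1/d)\,g-l(\kappa+\kappa^2)} . \tag{11}
$$

This bound increases with the IPR. It is smallest for $\kappa=0$, that is, for the states

$$
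|\psi_{\rm opt}\rangle=d^{-1/2}\sum_\alpha e^{i\phi_\alpha}|\alpha\rangle .
$$

By Eq. (4), no state achieves $K<l/2$ at any time. Thus *at long times the states of minimum IPR minimize the error bound, among all pure and mixed states, up to the factor $d/[(d-1)g]$.* When the $L_i$ are distinct Pauli strings, as in all the examples of Ref. [6], $g=1$ and the factor is $1/(1-2^{-N_q})$.

## 5 Examples

The following examples are not used in the proof. They show why its qualifications are needed.

### 5.1 One qubit with one coupling

Take $L_1=\sigma_z$, $h>0$, an eigenstate of $\sigma_x$ as initial state, and independent Gaussian noise of variance $\sigma^2$. Then $W=2$ and $K=1/2$. For $N=1$, $\delta B$ has standard deviation $2\sigma/\tau$, so $\varepsilon\ge\sigma/(h\tau)$. This violates Eq. (7) as $\tau\to0$, so a boundary term is necessary.

Now let $N\to\infty$ and keep all orders in the noise. The measured values of $V/N$ and $B/N$ tend to $2+8\sigma^2$ and $\sin(2h\tau)/\tau$. The limiting relative error is thus at least $4\sigma^2/(1+4\sigma^2)$, while the right side of Eq. (7) tends to $2h\tau$, which can be arbitrarily small. The restriction to first order is therefore necessary too.

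### 5.2 One qubit with three couplings

Let the $L_i$ be the three Pauli matrices, let $H=\sigma_z$, and put $z=\langle\sigma_z\rangle_0$. Eq. (8) gives

$$
\lim_{T\to\infty}W=\operatorname{diag}(1+z^2,\;1+z^2,\;2-2z^2).
$$

Without $R$, Eq. (10) would give the negative eigenvalue $-2N$ for $z=1$ and $A=\sigma_z$. Furthermore, the minimum IPR occurs at $z=0$ and gives $K\to3\sqrt3/2\approx2.60$, whereas $z^2=1/3$ gives $K\to9/4$. So $|\psi_{\rm opt}\rangle$ need not be an exact minimizer.

### 5.3 A non-Pauli interaction

Let $l=1$, and let $H=L_1$ have a non-resonant spectrum close to $(1,-1,0,\dots,0)$. Here $W$ is twice the energy variance. It equals $2g$ for $|\psi_{\rm opt}\rangle$, and it is close to $2$ for the equal superposition of the two extreme levels. The factor $1/g$ is therefore needed for general interactions.

## 6 Conclusions and outlook

We have derived the link between delocalization and learning accuracy from a few inner-product estimates. The error bound holds at finite times with no assumption on the spectrum, and the states of minimum IPR are optimal up to an explicit factor.

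We have not addressed two numerical observations of Ref. [6], namely the exponential decay of the error during the initial transient and the proportionality of its plateau to the IPR. The first would require control of $W$ before the energy gaps are resolved.

## A Proof of the uncertainty bound

Fix a unit vector $a\in\mathbb R^l$ and set

$$
f_n=\mathcal C_A\rho_n,\qquad\omega=a\cdot Va=\sum_n\|f_n\|^2,\qquad D^2=\sum_n\|f_{n+1}-f_n\|^2 .
$$

We write $\operatorname{rms}Z=(\mathbb EZ^2)^{1/2}$. Since $\mathcal C_H$ is antisymmetric, the inequalities $|e^{ix}-1|\le|x|$ and $|e^{ix}-1-ix|\le x^2/2$ give

$$
\|\mathcal U-1\|_{\rm op}\le2\|H\|_{\rm op}\tau,\qquad\|\mathcal U-1-\tau\mathcal C_H\|_{\rm op}\le2\|H\|_{\rm op}^2\tau^2 .
$$

*Systematic error.* The residual $r_n=(\rho_{n+1}-\rho_n)/\tau-\mathcal C_H\rho_n$ has norm at most $2\|H\|_{\rm op}^2\tau$, because $\|\rho_n\|\le1$. By Cauchy–Schwarz,

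$$
|a\cdot(B-Vh)|=\Big|\sum_n(f_n,r_n)\Big|\le2\|H\|_{\rm op}^2\tau\sqrt{N\omega}. \tag{12}
$$

*Statistical error.* By antisymmetry, $\tau\,a\cdot B=\sum_n(\mathcal C_A\rho_n,\rho_{n+1})$, and likewise for the noisy data. Taking the part linear in $\eta$ and summing by parts,

$$
\begin{aligned}
\tau\,a\cdot\delta B&=\sum_n\big[(f_n,\eta_{n+1})-(f_{n+1},\eta_n)\big]\\
&=(f_N,\eta_N)-(f_0,\eta_0)-\sum_n(f_{n+1}-f_n,\;\eta_n+\eta_{n+1}).
\end{aligned}\tag{13}
$$

For fixed matrices $X_m$, the noise model gives $\operatorname{rms}\sum_m(X_m,\eta_m)\le\sigma(\sum_m\|X_m\|^2)^{1/2}$. Bounding $f_0$ and $f_N$ by Eq. (1), we obtain

$$
\operatorname{rms}(a\cdot\delta B)\le\frac{2\sigma}{\tau}\big(\|A\|_{\rm op}+D\big). \tag{14}
$$

*Increments.* We claim the Bernstein-type inequality

$$
D\le2\|H\|_{\rm op}\tau\sqrt\omega+2\|A\|_{\rm op}. \tag{15}
$$

Let $\mathcal P=\mathcal C_A^{\mathsf T}\mathcal C_A$ and $\mathcal S=(\sum_n\mathcal U^{-n}\mathcal P\,\mathcal U^n)^{1/2}$, so that $\sqrt\omega=\|\mathcal S\rho_0\|$ and $D=\|\mathcal S(\mathcal U-1)\rho_0\|$. For $\mathcal S'=\mathcal U^{-1}\mathcal S\,\mathcal U$, the difference $\mathcal S'^2-\mathcal S^2$ telescopes to $\mathcal U^{-N}\mathcal P\,\mathcal U^N-\mathcal P$. Both terms lie between $0$ and $4\|A\|_{\rm op}^2$. If $X$ is a unit eigenvector of $\mathcal S'-\mathcal S$ with eigenvalue $\lambda$, positivity of $\mathcal S$ and $\mathcal S'$ gives

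$$
\lambda^2\le|\lambda|\,(X,(\mathcal S'+\mathcal S)X)=|(X,(\mathcal S'^2-\mathcal S^2)X)|\le4\|A\|_{\rm op}^2 .
$$

Hence $\|\mathcal S'-\mathcal S\|_{\rm op}\le2\|A\|_{\rm op}$. Applying the identity $\mathcal S(\mathcal U-1)=(\mathcal U-1)\mathcal S+\mathcal U(\mathcal S'-\mathcal S)$ to $\rho_0$ proves Eq. (15).

*Conclusion.* Let $a$ be an eigenvector of $W$ with eigenvalue $w$, so that $\omega=Nw$. The component of $V^{-1}(B+\delta B)-h$ along $a$ is $a\cdot(B-Vh+\delta B)/(Nw)$. By Eqs. (12), (14) and (15), its root mean square is at most

$$
\frac{\|H\|_{\rm op}}{\sqrt w}\big(4s+2\|H\|_{\rm op}\tau\big)+\frac{\sqrt l}{w}\,\frac{6s}{\tau\sqrt N}.
$$

Adding these components in quadrature over an orthonormal eigenbasis and using the triangle inequality,

$$
\|h\|\,\varepsilon\le\|H\|_{\rm op}\sqrt{\operatorname{Tr}W^{-1}}\,\big(4s+2\|H\|_{\rm op}\tau\big)+\frac{6sK}{\tau\sqrt N}.
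$$

Finally, $\|H\|_{\rm op}\le\sqrt l\,\|h\|$, and Eq. (4) gives $l\operatorname{Tr}W^{-1}\le2K^2$. Since $4\sqrt2<6$ and $2\sqrt2<3$, Eq. (6) follows. ∎

*Comparison with Ref. [6].* For $A=L_j$, Eqs. (12) and (14) and the trivial bound $D\le4\|H\|_{\rm op}\tau\sqrt N$ already give the estimate of Ref. [6] for each $B_j$, with smaller constants and with the boundary term restored. That work then passes from a bound $b$ on each component to the bound $b\sqrt{\operatorname{Tr}V^{-2}}$ on the couplings. This step is valid for centered, uncorrelated components, but in general it requires another factor $\sqrt l$. Eq. (15) serves only to avoid that loss.

*Noise in the TQCM.* Suppose that $\hat V$, $\hat B$ and $\hat h=\hat V^{-1}\hat B$ are all computed from the noisy data. Then

$$
a\cdot\hat V(\hat h-h)=\sum_n\Big(f_n+\mathcal C_A\eta_n,\;r_n+\frac{\eta_{n+1}-\eta_n}{\tau}-\mathcal C_H\eta_n\Big).
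$$

To first order jointly in $r$ and $\eta$, the only change is that $-\sum_n(f_{n+1}-f_n,\eta_n)$ in Eq. (13) becomes $\tau\sum_n(\mathcal C_Hf_n,\eta_n)$. Its root mean square is at most $2\sigma\|H\|_{\rm op}\tau\sqrt\omega$, which is within the bound used for the term it replaces. Eqs. (6) and (7) therefore hold for this linearization as well.
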